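# Offload Without Counting Breakpoints: Exact Pseudo-Regret Exponents When Queues React

Claude

*Autonomous unpublished manuscript*

**Abstract**—A fog node that learns where to offload its tasks also changes the queues on which its later choices depend. We determine what this costs when the number $\Upsilon_T$ of breakpoints in $T$ slots is unknown. We use the latency model and the pseudo-regret of Zhu, Liu, Jin and Luo, with a fixed number of nodes, bounded per-bit delays reported within a bounded time, and breakpoints fixed in advance. If $\Upsilon_T$ is known, an average pseudo-regret of order $((\Upsilon_T+1)/T)^{1/2}$ is attainable up to logarithmic factors. We prove that without this knowledge the best worst-case exponent is exactly $\sqrt6-2$ when task sizes and queue lengths may depend on past decisions. It is exactly $\sqrt2-1$ when they may also depend on past realized delays. In both cases we find all attainable bounds of the form $T^a(\Upsilon_T+1)^b$. One algorithm gives both upper bounds, and both lower bounds hold in a two-node first-in first-out network.

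## I. Introduction

The latency of an offloaded task depends on the queue it joins, which can be announced, and on the speed of the serving node, which must be learned. Zhu, Liu, Jin and Luo [1] studied this problem when the mean speeds jump at $\Upsilon_T$ unknown instants. They adapted discounted UCB [2] and bounded the average pseudo-regret by $\mathcal O(\sqrt{\Upsilon_T/T}\log T)$, with a constant that depends on the smallest latency gap. Their discount factor is computed from $\Upsilon_T$, which a task node is unlikely to know.

In many bandit problems this knowledge is unnecessary. The square-root rate has been obtained without it for stochastic bandits [3], for exogenous random contexts [4], for linear bandits with a fixed action set [5], and recently against an oblivious adversary [6]. It is known to be unattainable when an adversary chooses the breakpoints after seeing the learner's actions [7], [8].

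Offloading falls between these cases. Its breakpoints are fixed in advance, but its contexts, the queue lengths, respond to the learner. Hu et al. [9] consider this combination for drifting linear bandits. Their optimal rate needs the amount of drift, and otherwise they use the bandit-over-bandit method [10], which adds a $T^{3/4}$ term. These works do not decide whether the rate of [1] survives when $\Upsilon_T$ is unknown.

We show that it does not, and we find the rates that replace it. Under the assumptions of Section II, our contributions are the following. Firstly, we give an algorithm whose cumulative pseudo-regret is at most $T^a(\Upsilon_T+1)^b$, up to logarithmic factors, provided that $a\ge1/2$, $a+b\ge1$, and

- $a(5+b)\ge3$, if the queues and task sizes react only to decisions;
- $a(3+b)\ge2$, if they also react to realized delays.

Secondly, we prove that both conditions are necessary. The first is forced by one queue with deterministic periodic background traffic. The second is forced by adversarial background traffic that hides the changes from all inexpensive observations. All results concern the pseudo-regret of [1], which compares each decision with the best one for the queues actually encountered.

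Section II states the model. Section III gives the algorithm and its guarantees, Section IV gives the matching lower bounds, and Section V concludes. The longer proofs are in the Appendix.

*Notations*: We write $x\lesssim y$ if $x\le C(\log 2T)^C y$, where $C$ depends only on the number of nodes, the reporting delay and the fixed exponents. Also, $x^+=\max\{x,0\}$, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural.

## II. System Model

### A. Network Model

There are $K$ nodes, one of which is the task node. In slot $t$, a task of size $L_t$ is assigned to a node $I_t$. As in [1], its latency at node $i$ would be
$$U_t(i)=L_tD(i)+Q_t(i)W_t(i)+L_tP_t(i).$$
Here $Q_t(i)$ is the queue length, and $D(i)$, $W_t(i)$ and $P_t(i)$ are the per-bit transmission, waiting and processing times. Units are chosen so that these quantities and $L_t$ lie in $[0,1]$. Put
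$$X_t=(L_t,Q_t(1),\dots,Q_t(K)),\qquad Y_t(i)=(W_t(i),P_t(i)),\qquad \theta_t(i)=\mathbb E\,Y_t(i).$$
We make three assumptions.

- **AS-1:** The task node knows $T$, $D$ and an integer $\tau\ge1$. It sees $X_t$ before choosing $I_t$. Both entries of $Y_t(I_t)$ are reported, whatever the queue length, by the start of slot $t+\tau$.
- **AS-2:** The arrays $Y_t=(Y_t(i))_i$ are independent over $t$, with unknown laws fixed in advance. A *breakpoint* is a slot $t$ with $\theta_t\ne\theta_{t-1}$. Their number $\Upsilon_T$ is unknown.
- **AS-3:** $X_t$ is an unknown function of $(I_s,Y_s(I_s))_{s<t}$ and of a random seed. The seed is independent of the arrays $Y$ and of the policy's randomization.

Let $\mathcal G$ be the *general* class of all such environments. Let $\mathcal D\subset\mathcal G$ be the *decision-driven* class, in which $X_t$ depends only on $(I_s)_{s<t}$ and the seed. For example, a backlog that drains at a deterministic rate is decision-driven.

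### B. Problem Formulation

The mean latency at node $i$ is $\mu_t(i)=L_tD(i)+\langle(Q_t(i),L_t),\theta_t(i)\rangle$. The cumulative and average pseudo-regrets are
$$R_T=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \zeta_T=R_T/T,\qquad\text{where }\ \Delta_t=\mu_t(I_t)-\min_i\mu_t(i).$$
A pair $(a,b)$ is *achievable* on a class if, for all $K$ and $\tau$, some policy that is not told $\Upsilon_T$ satisfies
$$R_T\lesssim T^a(\Upsilon_T+1)^b\tag{1}$$
in every environment of the class.

Ordinary bandits are a special case of the model. Their minimax regret is of order $\sqrt T$ without breakpoints and of order $T$ with a breakpoint in every slot. Hence $a\ge1/2$ and $a+b\ge1$ are necessary. We will see that $(1/2,1)$ is achievable, so it suffices to consider
$$1/2\le a\le1,\qquad 1-a\le b\le1.\tag{2}$$

## III. Efficient Offloading Algorithm

### A. Task Offloading with Bursts and Probes

The algorithm works in *windows*, each of which starts with no data. A window has a nominal length $n$ and an exploration budget $B\in[\sqrt n,n]$. Define
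$$\rho=B/n,\qquad \Lambda=10\log(2KT),\qquad \mathcal E=\{1,\tfrac12,\tfrac14,\dots\}\cap[\rho,1].$$
A report from slot $s$ is used only from slot $s+\tau$ on. There are three kinds of slots.

*Regular slots.* Let $N_t(i)$ be the number of usable reports of node $i$ from the regular slots of the window. Let $\bar\theta_t(i)$ be their average, or zero if there are none. Put
$$c_t(i)=\sqrt{\Lambda/\max\{1,N_t(i)\}},$$
$$\underline\mu_t(i)=L_tD(i)+\langle(Q_t(i),L_t),\bar\theta_t(i)\rangle-4c_t(i),$$
$$e_t(i)=\underline\mu_t(i)-\min_j\underline\mu_t(j)+2c_t(i).$$
A regular slot uses the first node that minimizes $\underline\mu_t$.

*Bursts.* A burst $(i,\epsilon)$ sends $m_\epsilon=\lceil5\Lambda/\epsilon^2\rceil$ consecutive tasks to node $i$, regardless of the queues.

*Probes.* A probe $(i,\epsilon)$ sends one task to node $i$. It is allowed only if $e_t(i)\le4\epsilon$.

A slot is *free* if no earlier burst is still running. In each free slot we draw at most one *ticket*, independently of the past. For every node $i$ and every $\epsilon\in\mathcal E$, the probabilities are
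$$\text{probe }(i,\epsilon):\ \frac{\rho}{2K\Lambda\epsilon},\qquad\quad \text{burst }(i,\epsilon):\ \frac{\rho\epsilon^2}{2K\Lambda}\quad(\text{only if }\epsilon\ge B^{-1/2}).\tag{3}$$
They sum to at most one because $|\mathcal E|\le\Lambda$.

For each node and each of the two coordinates, the reports are kept in *lists*. There is one list for the regular slots, one for each individual burst, and one for each probe scale $\epsilon$. A number $u\in[0,1]$ is *consistent* for this node and coordinate if it passes two tests on the usable reports.

1. Any $m$ consecutive entries $y_j$ of any list satisfy
$$\Big|\sum_j(y_j-u)\Big|\le\sqrt{\Lambda m}.\tag{4}$$
2. Let $y$ consist of the first $m$ entries of a probe list, and let $1\le\ell\le m$. Cut $\{1,\dots,m\}$ into consecutive blocks of length $\ell$, the last possibly shorter. Let $M_{jk}=1$ if $j\ne k$ lie in the same block, and $M_{jk}=0$ otherwise. For all such $m$ and $\ell$ we require
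$$(y-u\mathbf 1)^\top M(y-u\mathbf 1)\le2\Lambda\sqrt{\ell m}.\tag{5}$$

Both constraints are convex in $u$, so the consistent values form an interval. An *alarm* occurs when one of these $2K$ intervals is empty.

> **Algorithm 1** TOBP (Task Offloading with Bursts and Probes)
>
> 1. Choose $a\in[1/2,1]$ and set $n=1$.
> 2. Open a window with $B=n^a$. Discard all earlier reports and any running burst.
> 3. For $n$ slots, or until the horizon ends, do the following.
>    - If there is an alarm at the start of the slot, set $n=1$ and go to step 2.
>    - If a burst is running, continue it.
>    - Otherwise draw a ticket by (3). Start the burst, or make the probe if it is allowed. In all other cases play a regular slot.
> 4. Double $n$ and go to step 2.

Random bursts at several scales are due to [3], and doubling windows with restarts are used in [4], [5]. Test (5) is a quadratic statistic of the kind used in minimax signal detection [12]. Here it pools evidence from many changes, each too small to be found alone. Reports from probes affect decisions only through alarms, which is essential for the bound on $\mathcal D$.

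### B. Performance Analysis

**Proposition 1.** *Consider a window with $n\le T$ and any budget $B\in[\sqrt n,n]$. Let $S$ be the number of pieces into which the breakpoints cut the slots actually played in it. Given the past, the following hold with probability at least $1-T^{-3}$. If $S=1$, the window does not end with an alarm. Moreover,*
$$\sum_{t\in\text{window}}\Delta_t\lesssim B+\sqrt{nS}+\frac nB\min\{S,\Phi\},\tag{6}$$
*where one may take $\Phi=\sqrt B$ on $\mathcal G$ and $\Phi=(SB)^{1/4}$ on $\mathcal D$.*

The proof is in Appendix A. Summing over windows gives the achievable rates.

**Proposition 2.** *Assume (2). TOBP with parameter $a$ satisfies (1) on $\mathcal G$ if $a(3+b)\ge2$, and on $\mathcal D$ if $a(5+b)\ge3$.*

*Proof.* We first bound (6) by $3n^aS^b$. Since $1\le S\le n$, condition (2) gives $\sqrt{nS}\le n^aS^b$. Bounding a minimum by a weighted geometric mean gives
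$$\min\{S,\sqrt B\}\le S^bB^{(1-b)/2},\qquad \min\{S,(SB)^{1/4}\}\le S^bB^{(1-b)/3},$$
the latter for $b\ge1/4$. With $B=n^a$, the last term of (6) is therefore at most $n^aS^b$ under the respective conditions. If $b<1/4$, then $a>3/4$ and the condition for $\mathcal G$ already holds.

There are at most $T$ windows, so failures of Proposition 1 contribute $\mathcal O(1)$ to $R_T$. If none fails, there are at most $\Upsilon_T$ alarms. Fix $n$ and let $k$ be the number of windows of nominal length $n$. Then $k\le\Upsilon_T+1$, so their values of $S$ sum to at most $2(\Upsilon_T+1)$. Each such window contains a slot and follows $n-1$ slots played since the last restart, so $kn\le T$. By concavity and $1-b\le a$,
$$\sum n^aS^b\le n^ak^{1-b}\big(2(\Upsilon_T+1)\big)^b\le2T^a(\Upsilon_T+1)^b.$$
There are $\mathcal O(\log T)$ values of $n$. ∎

If $\Upsilon_T$ is known, take instead $B=\max\{\sqrt n,\,n\sqrt{(\Upsilon_T+1)/T}\}$ and bound the minimum in (6) by $S$. The same summation gives $R_T\lesssim\sqrt{T(\Upsilon_T+1)}$ on $\mathcal G$, with no gap assumption. This rate is to be expected from regression-based methods [11]. We record it to show that the losses below come from not knowing $\Upsilon_T$.

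## IV. Lower Bounds

### A. A Two-Node Network

Let $L_t=1$, let a slot last two time units, and fix $\epsilon\in(0,1/2]$.

Node 1 is a helper with $D(1)=1/2+\epsilon/4$, $W_t(1)=1/2$ and $P_t(1)\in\{0,1\}$. It finishes every task within the slot, so $Q_t(1)=0$ and $\tau=1$. Call $2P_t(1)-1$ its *coin*, and call the mean $\delta$ of the coin its *bias*.

Node 2 is the task node, with $D(2)=0$ and $W_t(2)=P_t(2)=1/2$. It clears four units of data per slot. A background job of size $C_t$ joins its queue just after task $t$ is assigned. Thus $Q_1(2)=0$ and
$$Q_{t+1}(2)=\big(Q_t(2)+\mathbb 1\{I_t=2\}+C_t-4\big)^+.$$
The mean latencies are
$$\mu_t(1)=1+\epsilon/4+\delta/2,\qquad \mu_t(2)=(1+Q_t(2))/2.\tag{7}$$

Divide time into $N\le T/2$ *frames* of $H=\lfloor T/N\rfloor$ slots. The bias has a constant value $\delta_j$ in frame $j$. In an *open* frame the background sizes are $4,3,\dots,3,2$. In a *closed* frame they all equal $2$. Leftover slots have $C_t=2$ and zero bias.

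Every frame starts with an empty queue. In a closed frame the queue is empty at the start of every slot. In an open frame, $Q_t(2)=1$ if $t$ is not the first slot and no earlier task of the frame was offloaded. Otherwise $Q_t(2)=0$.

Call an offload *cheap* if $Q_t(2)=1$, and *expensive* otherwise. The queue dynamics and (7) give three facts.

- Each frame contains at most one cheap offload.
- At zero bias, a cheap offload has regret $\epsilon/4$ and an expensive one has regret at least $1/2$.
- An open frame with bias $-\epsilon$ and no offload has regret $(H-1)\epsilon/4\ge H\epsilon/8$.

One offload thus relieves the local queue and makes the next offload unattractive. This is why the bursts used in [3] become costly.

### B. Performance Limits

**Proposition 3.** *Fix $a\in[1/2,3/4)$ and let $B=T^a$. For large $T$, the two-node network has an environment in $\mathcal D$ without breakpoints with the following property. Every policy with $R_T\le B$ in it has*
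$$R_T\gtrsim TB^{-2/3}\quad\text{in some environment of }\mathcal D\text{ with }\Upsilon_T\lesssim B^{1/3}.$$
*All frames are open in both environments, so the background traffic is deterministic and periodic over the frames. It may be disclosed to the policy.*

**Proposition 4.** *Fix $a\in[1/2,2/3)$ and let $B=T^a$. For large $T$, the two-node network has an environment in $\mathcal G$ without breakpoints with the following property. Every policy with $R_T\le B$ in it has*
$$R_T\gtrsim TB^{-1/2}\quad\text{in some environment of }\mathcal G\text{ with }\Upsilon_T\lesssim B^{1/2}.$$

The proofs are in Appendices B–D. In Proposition 3 the biased frames are too rare to be noticed. In Proposition 4 they are frequent, and the background traffic conceals them. It closes a vanishing fraction of the frames, chosen using the biases and the past coins. Outside an event of vanishing probability, the coin of each open frame is then exactly fair given the traffic so far and the coins of the earlier open frames.

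We can now state the main result.

**Proposition 5.** *Under AS-1 to AS-3, a pair $(a,b)$ satisfying (2) is achievable*
$$\text{on }\mathcal D\iff a(5+b)\ge3,\qquad\qquad\text{on }\mathcal G\iff a(3+b)\ge2.$$
*In particular, $\zeta_T\lesssim((\Upsilon_T+1)/T)^b$ can be guaranteed without knowing $\Upsilon_T$ if and only if $b\le\sqrt6-2$ on $\mathcal D$, and if and only if $b\le\sqrt2-1$ on $\mathcal G$.*

*Proof.* Sufficiency is Proposition 2.

Suppose that $(a,b)$ is achievable on $\mathcal D$ and $a(5+b)<3$. Pick $a'>a$ with $a'(5+b)<3$, so that $a'<3/4$. For large $T$, the regret without breakpoints is at most $B=T^{a'}$. Proposition 3 and (1) give $T^{1-2a'/3}\lesssim T^{a'+a'b/3}$. Hence $a'(5+b)\ge3$, a contradiction.

On $\mathcal G$, if $a(3+b)<2$, pick $a'>a$ with $a'(3+b)<2$. Proposition 4 gives $T^{1-a'/2}\lesssim T^{a'+a'b/2}$, again a contradiction.

Finally, for $a=1-b$ the two conditions read $b^2+4b\le2$ and $b^2+2b\le1$. ∎

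The table lists three points of each boundary, with logarithmic factors omitted.

| Class | Best power of $(\Upsilon_T+1)/T$ in $\zeta_T$ | Best $R_T$ with $b=1/2$ | Best $R_T$ with $a=1/2$ |
|---|---|---|---|
| $\mathcal D$ | $\sqrt6-2\approx0.449$ | $T^{6/11}\sqrt{\Upsilon_T+1}$ | $(\Upsilon_T+1)\sqrt T$ |
| $\mathcal G$ | $\sqrt2-1\approx0.414$ | $T^{4/7}\sqrt{\Upsilon_T+1}$ | $(\Upsilon_T+1)\sqrt T$ |

Relative to $\sqrt{T(\Upsilon_T+1)}$, not knowing $\Upsilon_T$ therefore costs a worst-case factor $T^{1/22}$ on $\mathcal D$ and $T^{1/14}$ on $\mathcal G$. By comparison, when the breakpoints themselves are adaptive, Theorem 3 of [7] forces $a(1+b)\ge1$. This rules out every positive power of $(\Upsilon_T+1)/T$.

## V. Conclusion

We have characterized the power-law pseudo-regret guarantees that are possible under AS-1 to AS-3 when the number of breakpoints is unknown. The exponent $1/2$ of [1] drops to $\sqrt6-2$ when the queues react to decisions, and to $\sqrt2-1$ when they also react to realized delays.

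The second lower bound uses adversarial background traffic. For environments in $\mathcal G$ whose traffic is fixed in advance but whose backlog depends on realized service times, our results only place the exponent between these two values. We make no claim about the total latency relative to a policy that would have produced different queues.

## VI. Appendix

### A. Proof of Proposition 1

**Step 1: concentration.** Condition on the seed and on everything before the window. Imagine that the window runs to its nominal end, or to slot $T$, with alarms ignored. The true window is an initial part of this run.

When a node $i$ and a coordinate are fixed, we write $\theta_t$ for that coordinate of $\theta_t(i)$. For a list, $\theta$ is the vector of its means and $\xi=y-\theta$ is its noise. Suppose that each weight $v_j$ is determined before entry $j$ is drawn and that $\sum v_j^2\le A$. The Azuma–Hoeffding inequality gives
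$$\mathbb P\Big(\big|\textstyle\sum_j v_j\xi_j\big|>\sqrt{\Lambda A}\Big)\le2e^{-2\Lambda}.\tag{8}$$
We use four families of events.

*(E1) Any $m$ consecutive entries of a list have $|\sum\xi_j|\le\sqrt{\Lambda m}$.* Apply (8) for each first slot, length and coordinate.

*(E2) In every instance of (5), $|\xi^\top M\xi|\le2\Lambda\sqrt{\ell m}$.* We have $\xi^\top M\xi=2\sum v_j\xi_j$, where $v_j$ is the sum of the earlier noises in the block of $j$. Apply (8) with $v_j$ clipped to $\pm\sqrt{\Lambda\ell}$. Under (E1) the clipping has no effect.

For the third family, fix $i$, a coordinate and $\epsilon$, and let
$$\mathcal H(u)=\{t\text{ free}:\ e_t(i)\le4\epsilon,\ |\theta_t-u|\ge\epsilon\}.$$
Let $\mathcal H'(u)$ consist of those $t\in\mathcal H(u)$ with no breakpoint in $(t,t+m_\epsilon)$.

*(E3) A ticket $(i,\epsilon)$ of probability $p$ is drawn at most $2np+\Lambda$ times. For all $u$ and $h$, it is drawn at least $ph/2-\Lambda$ times in the first $h$ slots of $\mathcal H(u)$, if these exist. The same holds for $\mathcal H'(u)$.*

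Membership in these sets is determined before the ticket is drawn. A Bernoulli variable $Z$ of mean $p$ has $\mathbb Ee^{Z}\le e^{2p}$ and $\mathbb Ee^{-Z}\le e^{-p/2}$. By the maximal inequality for nonnegative supermartingales, each claim fails with probability at most $e^{-\Lambda}$ for fixed $u$. As $u$ varies, the deterministic set $\{t:|\theta_t-u|\ge\epsilon\}$ takes at most $4n+1$ values.

*(E4) On $\mathcal D$, in every instance of (5) and for all $u$,*
$$|\xi^\top M(\theta-u\mathbf 1)|\le\sqrt{2\Lambda}\,\|M(\theta-u\mathbf 1)\|.$$
Draw the reports of probes from an independent copy of the arrays $Y$. This does not change the law of the run. On $\mathcal D$, with alarms ignored, no state or decision depends on this copy. So, given the probe times, the entries of $\xi$ are independent and centered. Apply (8) to an orthonormal basis of the span of $M\theta$ and $M\mathbf 1$.

In total we used at most $30KT^3$ events, each failing with probability at most $2e^{-\Lambda}$. All of them hold with probability at least $1-T^{-3}$, and we assume so from now on. If $S=1$, the true means are consistent by (E1) and (E2), so there is no alarm.

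**Step 2: decomposition.** Let $t_1$ be the last slot played and put $\sigma=t_1-\tau$. The slots after $\sigma$ cost at most $3\tau$. There was no alarm at the start of slot $t_1$. Hence each node has a vector $u(i)$ whose coordinates are consistent with all reports from slots up to $\sigma$.

Let $t\le\sigma$ and $d_t(i)=\|\theta_t(i)-u(i)\|_\infty$. Test (4) gives $\|\bar\theta_t(i)-u(i)\|_\infty\le c_t(i)$. Therefore
$$e_t(i)-2d_t(i)\le\mu_t(i)-\min_j\underline\mu_t(j)\le3e_t(i)+2d_t(i),$$
and so
$$\Delta_t\le4e_t(I_t)+\sum_i\big(2d_t(i)-e_t(i)\big)^+.\tag{9}$$

By (E3) and $B\epsilon^2\ge1$, there are $\lesssim B\epsilon^2$ bursts of type $(i,\epsilon)$. All bursts together thus cost $\lesssim B$. We apply (9) in the remaining slots, all of which are free.

There are $\lesssim B/\epsilon$ probes of type $(i,\epsilon)$, each with $e_t(I_t)\le4\epsilon$. In the $k$-th regular slot of node $i$ we have $e_t(i)=2c_t(i)$ and $N_t(i)\ge k-\tau$. So the first term of (9) sums to $\lesssim B+\sqrt n\lesssim B$.

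If $d_t(i)<2\rho$, the $i$-th summand in (9) is at most $4\rho$. Otherwise choose $\epsilon\in\mathcal E$ with $\epsilon\le d_t(i)<2\epsilon$. The summand is then at most $4\epsilon$, and it vanishes unless $e_t(i)\le4\epsilon$. Hence
$$\sum_t\Delta_t\lesssim B+\max\epsilon h.\tag{10}$$
The maximum is over nodes, coordinates and scales. Here $h$ counts the slots $t\le\sigma$ in $\mathcal H(u)$, and $u$ is the relevant coordinate of $u(i)$. Fix one such choice.

**Step 3: probes.** Let $m\lesssim B/\epsilon$ be the number of entries of the probe list from slots up to $\sigma$. Put $\delta=\theta-u\mathbf 1\in\mathbb R^m$. Let $\nu$ count its entries with $|\delta_j|\ge\epsilon$, and put $V=\rho\epsilon h$. By (E3),
$$V\lesssim(\nu+1)\epsilon^2.\tag{11}$$
If $k$ consecutive entries of any list have the same mean $u+x$, then (4) and (E1) give
$$kx^2\le4\Lambda.\tag{12}$$
Thus $\nu\epsilon^2\le\|\delta\|^2\le4\Lambda S$, and
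$$\epsilon h\lesssim Sn/B.\tag{13}$$

**Step 4: bursts.** We claim that
$$\epsilon^2h\lesssim1/\rho+S.\tag{14}$$
For $\epsilon<B^{-1/2}$ this follows from $h\le n$. Otherwise, a burst $(i,\epsilon)$ started at a slot $t\in\mathcal H'(u)$ with $t\le\sigma-m_\epsilon$ would violate (12). No such ticket was therefore drawn, and (E3) shows that there are $\lesssim1/(\rho\epsilon^2)$ such slots. At most $Sm_\epsilon$ other slots are counted by $h$. This proves (14).

Using $h\le n$ again,
$$\epsilon h\le\sqrt{n\epsilon^2h}\lesssim n/\sqrt B+\sqrt{nS}.$$
Together with (10) and (13), this proves (6) on $\mathcal G$.

**Step 5: the quadratic test.** Now let the environment be in $\mathcal D$. If $S\ge1/\rho$, then (14) gives $\epsilon h\lesssim\sqrt{nS}$. So assume $S<1/\rho$. Then $S\le B$, and (14) gives $V\epsilon\lesssim1$. It remains to show that $V\lesssim(SB)^{1/4}$.

We first show that
$$\nu\epsilon\lesssim S\qquad\text{or}\qquad \nu\ge2\ \text{ and }\ \nu^3\epsilon^4\lesssim Sm.\tag{15}$$
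This is clear if $\nu<2S$. Otherwise take $\ell=\lfloor\nu/(2S)\rfloor\ge\nu/(4S)$ in (5), and let $\Gamma$ be the sum of the squared block sums of $\delta$.

At most $S$ blocks are incomplete or have nonconstant $\delta$. So at least $\nu/2$ of the entries counted by $\nu$ lie in complete constant blocks, and
$$\Gamma\ge\nu\ell\epsilon^2/2.$$
Also, $\delta^\top M\delta=\Gamma-\|\delta\|^2$ and $\|M\delta\|\le\sqrt{\ell\Gamma}+\|\delta\|$. Expanding (5) and using (E2) and (E4) gives
$$\Gamma\le\|\delta\|^2+2\sqrt{2\Lambda}\big(\sqrt{\ell\Gamma}+\|\delta\|\big)+4\Lambda\sqrt{\ell m}.$$
Since $\|\delta\|^2\le4\Lambda S$ and $\ell\le m$, it follows that $\nu\ell\epsilon^2\lesssim S+\sqrt{\ell m}$. The two alternatives in (15) follow according to which term is larger.

In the first case, (11) gives $V\lesssim S\epsilon$. Hence $V^2\lesssim SV\epsilon\lesssim S\le\sqrt{SB}$. In the second case, (11) gives $V^3\lesssim Sm\epsilon^2\lesssim SB\epsilon$. Hence $V^4\lesssim SBV\epsilon\lesssim SB$. ∎

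### B. A Reduction for the Lower Bounds

A *design* consists of a random bias vector $\delta\in[-1/2,1/2]^N$ and a random *record* $\Sigma$, written frame by frame. Before frame $j$, some *flags* may be added to the record. Their law may depend on $\delta$ and on the earlier record. The flags so far determine whether frame $j$ is open. If it is open, a fresh coin $z_j\in\{\pm1\}$ of mean $\delta_j$ is added. Otherwise $z_j=0$.

The *fair version* of the record is defined as follows. Each flag has the same conditional law given the earlier record as in the design, with $\delta$ averaged out. The coin of each open frame is fair.

Each value of $\delta$ defines an environment in $\mathcal G$. It generates the flags with its seed. It takes $z_j$ to be the coin of the cheap offload in open frame $j$, and tosses $z_j$ with its seed if there is no such offload. In the same way, the fair version defines an environment with zero bias, which we call the *null environment*. If there are no flags and all frames are open, all these environments lie in $\mathcal D$.

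The coin $z_j$ is fresh whatever the policy does. We may therefore draw the whole record first and run the policy afterwards. Cheap offloads are answered from the record, and expensive ones by new coins.

**Lemma 1.** *Let $128B/\epsilon\le N\le T/2$. Suppose that a design and positive numbers $f,g,v$ satisfy the following.*

1. *The record is within total variation distance $1/8$ of its fair version.*
2. *There is a set $\mathcal T$ of records, of probability at least $3/4$, on which at least $N/2$ frames are open and, for all $j$,*
$$\mathbb P(\delta_j=-\epsilon\mid\Sigma)\ge f,\qquad \mathbb E[\delta_j^2\mid\Sigma]\le v.$$
3. *Always at most $g$ frames have bias $-\epsilon$, and $g\sqrt{8Bv}\le fN/16$.*

*Then a policy with $R_T\le B$ in the null environment has $R_T\ge f\epsilon T/256$ for some value of $\delta$.*

*Proof.* Let $N_c$ and $N_e$ count the cheap and expensive offloads, and let
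$$\mathcal A=\{\epsilon N_c/4+N_e/2\le8B\}.$$
By Markov's inequality, $\mathcal A$ has probability at least $7/8$ in the null environment. On $\mathcal A$ we have $N_e\le16B$ and $N_c+N_e\le32B/\epsilon\le N/4$.

Let $\mathbb P$ be the joint law of $\delta$, the record and the run under the design. Let $\mathbb P'$ be the same, except that expensive offloads receive fair coins. Condition 1 gives $\mathbb P'(\mathcal A)\ge3/4$, so $\mathbb P'(\mathcal A\cap\mathcal T)\ge1/2$.

On $\mathcal A\cap\mathcal T$, let $Z$ count the open frames with bias $-\epsilon$ and no offload. Elsewhere let $Z=0$. On $\mathcal A\cap\mathcal T$, at least $N/4$ open frames have no offload. Under $\mathbb P'$, the run is independent of $\delta$ given $\Sigma$. Hence $\mathbb E'Z\ge fN/8$.

Define $\mathbb P''$ like $\mathbb P'$, except that when $\Sigma\in\mathcal T$ the first $\lfloor16B\rfloor$ expensive offloads receive correctly biased coins. The laws $\mathbb P''$ and $\mathbb P$ agree on $\mathcal A\cap\mathcal T$, so $\mathbb E''Z=\mathbb EZ$.

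The Kullback–Leibler divergence of a fair coin from one with mean $x\in[-1/2,1/2]$ is $-\frac12\log(1-x^2)\le x^2$. The chain rule and the same conditional independence give $\mathrm{KL}(\mathbb P'\|\mathbb P'')\le16Bv$. Since $0\le Z\le g$, Pinsker's inequality gives
$$\mathbb EZ\ge fN/8-g\sqrt{8Bv}\ge fN/16.$$
Each frame counted by $Z$ has regret at least $H\epsilon/8$, and $HN\ge T/2$. So the regret averaged over $\delta$ is at least $f\epsilon T/256$. ∎

In the next two proofs, $\lambda=\log T$ and limits are taken as $T\to\infty$. We use $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$.

### C. Proof of Proposition 3

Set
$$k=\lceil(128\lambda B)^{1/3}\rceil,\qquad \epsilon=1/(\lambda k),\qquad N=k^4.$$
Then $128B/\epsilon\le N\le T/2$ for large $T$. All frames are open. Split them into $k$ stages, each made of $k$ segments of $k^2$ frames. Independently in each stage, one uniformly chosen segment has bias $-\epsilon$ and the others have bias zero. Thus $\Upsilon_T\le2k$ and $g=k^3$.

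We check condition 1 by the usual second-moment method [12]. For a segment, put $\mathcal L=\prod_j(1-\epsilon z_j)$. The density of one stage with respect to fair coins is the average of its $k$ values of $\mathcal L$. Under fair coins, the density of the whole record therefore has second moment
$$\Big(1+\frac{(1+\epsilon^2)^{k^2}-1}{k}\Big)^k\le\exp\big(e^{1/\lambda^2}-1\big)\to1.$$
So the total variation distance tends to zero.

Let $\mathcal T$ be the event that $|\sum z_j|\le\lambda k/4$ in every segment. Given $\delta$, each such sum has mean at most $k/\lambda$ in absolute value. By Hoeffding's inequality, $\mathcal T$ fails with probability at most $2k^2e^{-(\lambda/4-1/\lambda)^2/2}\to0$.

On $\mathcal T$, every segment has $|\log\mathcal L|\le1/4+\lambda^{-2}\le\log2$. The posterior probability that a given segment is biased thus lies in $[1/(4k),4/k]$. Condition 2 holds with $f=1/(4k)$ and $v=4\epsilon^2/k$. Condition 3 holds because $fN/g=1/4$ and $8Bv\le1/(4\lambda^3)$.

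Lemma 1 now gives $R_T\ge T/(1024\lambda k^2)\gtrsim TB^{-2/3}$. ∎

### D. Proof of Proposition 4

The aim is to keep the posterior mean of the bias at zero in every open frame. Hiding a drift from an observer's filtration is a known theme in probability; in [13] it is done with a predictable integrand. Here the drift is fixed in advance and has few jumps, and we may only suppress observations.

**Step 1: biases.** Choose $\ell=2^r\in[B,2B)$ and set
$$\eta=\lambda^{-5},\quad q=\lambda^{-2},\quad \epsilon=\eta/\sqrt\ell,\quad k=\lceil128B/(\ell\epsilon)\rceil,\quad N=k\ell.$$
Then $k\lesssim\sqrt B$. For large $T$ we have $r+1\le2\lambda$ and, since $a<2/3$, $128B/\epsilon\le N\le T/2$.

There are $k$ independent stages of $\ell$ frames. We describe one of them. For each dyadic interval $J$ of its frames, from the whole stage down to single frames, put
$$\alpha_J=\frac{\eta}{\sqrt{|J|}},\qquad \pi_J=\frac{|J|}{2(r+1)\ell},\qquad \gamma=\pi_J\alpha_J^2=\frac{\eta^2}{2(r+1)\ell}.$$
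Note that $\gamma$ does not depend on $J$.

Draw one hidden pair $(J,s)$, where $s\in\{\pm1\}$, with probability $\pi_J$. These probabilities sum to one. The bias is $s\alpha_J$ on $J$ and zero elsewhere in the stage. Hence $\Upsilon_T\le2k$.

**Step 2: flags.** Every dyadic interval $J$ receives a flag, *keep* or *drop*, just before its first frame $j_J$. Longer intervals are flagged first. A frame is open if all intervals containing it are kept.

The flag of $J$ uses a number $x_J\in[-q/2,q/2]$ computed from the earlier record. If the hidden pair is $(J,s)$, then $J$ is kept with probability $(1-q)(1+sx_J)$. If the hidden interval is not $J$, then $J$ is kept with probability $1-q$. Every drop probability lies in $[q/2,3q/2]$.

To define $x_J$, put
$$\mathcal L_{J,s}(j)=\prod_{j'\in J,\ j'<j}(1+s\alpha_Jz_{j'}),\qquad \psi_J(j)=\pi_J\alpha_J\sum_{s=\pm1}s(1+sx_J)\mathcal L_{J,s}(j).$$
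Let $x_J$ be the number
$$-\frac1{2\pi_J\alpha_J}\sum_{J'\supsetneq J}\psi_{J'}(j_J),\tag{16}$$
clipped to $[-q/2,q/2]$. This definition involves only longer intervals and earlier coins. Since $\psi_J(j_J)=2\pi_J\alpha_Jx_J$, an unclipped value gives
$$\sum_{J'\supseteq J}\psi_{J'}(j_J)=0.\tag{17}$$

**Step 3: the coins are fair until clipping occurs.** As a reference law, let each interval be kept with probability $1-q$ and let the coins of open frames be fair.

Consider the record just before the coin of an open frame $j$. For $J\ni j$, its likelihood under $(J,s)$ relative to the reference law is $(1+sx_J)\mathcal L_{J,s}(j)$. All other hidden pairs have $\delta_j=0$. By Bayes' rule, the conditional mean of $z_j$ is a positive multiple of $\sum_{J\ni j}\psi_J(j)$. If $x_{\{j\}}$ was not clipped, this sum is zero by (17).

The record and its fair version can therefore be coupled to agree until the first clipping. Their total variation distance is at most the probability that clipping occurs under the design.

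**Step 4: clipping is unlikely.** Let $\mathcal R$ be the event that, for all $m$, any $m$ consecutive frames within a stage have $|\sum z_j|\le\lambda\sqrt m$. Given the hidden pair $(J,s)$, the absolute conditional means of these $z_j$ sum to at most $\alpha_J\min\{m,|J|\}\le\sqrt m$. The Azuma–Hoeffding inequality gives
$$\mathbb P(\mathcal R^c)\le2T^2e^{-(\lambda-1)^2/2}\to0.$$

On $\mathcal R$, the quantity $\log\mathcal L_{J,s}$ changes by at most $\alpha_J\lambda\sqrt m+\alpha_J^2m\le2\lambda\alpha_J\sqrt m$ over any $m$ consecutive frames of $J$. Since $2\lambda\eta\le\log2$, we have $\mathcal L_{J,s}\in[1/2,2]$ throughout. Over $m$ such frames, $\mathcal L_{J,s}$ thus changes by at most $4\lambda\alpha_J\sqrt m$, and $\psi_J$ changes by at most $8\lambda\gamma\sqrt m$.

We show by induction down the dyadic tree that nothing is clipped on $\mathcal R$. For the whole stage, (16) is zero. Now let $J$ have an unclipped parent. By (17), the sum in (16) vanishes when evaluated at the parent's first frame. That frame precedes $j_J$ by at most $|J|$ frames, and the sum has at most $r$ terms. Also, $\pi_J\alpha_J=\gamma\sqrt{|J|}/\eta$. So the absolute value of (16) is at most
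$$\frac{8r\lambda\gamma\sqrt{|J|}}{2\gamma\sqrt{|J|}/\eta}=4r\lambda\eta\le8\lambda^{-3}\le q/2$$
for large $T$. This completes the induction and proves condition 1 of Lemma 1.

**Step 5: the remaining conditions.** A frame is closed with probability at most $3q(r+1)/2\le3/\lambda$. Let $\mathcal T$ be the event that $\mathcal R$ holds and at least $N/2$ frames are open. By Markov's inequality, $\mathbb P(\mathcal T)\to1$.

On $\mathcal R$, the likelihood of the whole record of a stage under $(J,s)$, relative to the reference law, has two factors. The flag of $J$ contributes a factor in $[1/2,3/2]$, and the coins in $J$ contribute a factor in $[1/2,2]$. Their product lies in $[1/4,3]$. Since the stages are independent, the posterior probability of each hidden pair given $\Sigma$ is within a factor $12$ of its prior.

The pair consisting of the whole stage and $s=-1$ has bias $-\epsilon$ and prior probability at least $1/(4\lambda)$. Each frame lies in $r+1$ dyadic intervals. So condition 2 holds with
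$$f=\frac1{48\lambda},\qquad v=12\cdot2(r+1)\gamma=\frac{12\eta^2}{\ell}.$$
Condition 3 holds with $g=N$, because $\sqrt{8Bv}\le\sqrt{96}\,\lambda^{-5}\le f/16$ for large $T$.

Lemma 1 gives $R_T\ge f\epsilon T/256\gtrsim T/\sqrt B$. ∎
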